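# Exact Depth Thresholds for Distance-Based Contraction and Revision of Action Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Varzinczak contracts and revises action theories by single laws, using a distance between Kripke models, and proposes extending the method to arbitrary modal formulas. We determine, in terms of modal depth, how far change based on that distance can be extended. The problem studied is whether a given law holds in all outcomes of a change. Over standard Kripke models it is coNEXP-complete for contraction by formulas of depth at most two and for revision by formulas of depth at most one. One level deeper, each problem is many-one equivalent to validity in full second-order logic, even for a fixed modular theory of executability laws. At the same two thresholds the problem jumps from coNEXP-complete to undecidable over finite models, and from coNEXP-complete to coNEXP$^{\mathrm{NP}}$-complete over Varzinczak's models, in which no valuation is repeated.

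## 1 Introduction

Picture a delivery robot that has to use a lift. She believes that she can call it whenever she carries her badge, that calling it opens the door, and that she can enter whenever the door is open. If one day the badge is refused, she knows which law to give up. Varzinczak [18, 19] explains how to do so: take a model of the old beliefs, and alter its worlds and arrows as little as possible so that the law fails.

Now suppose she only learns that the plan "call, then enter" has failed. The belief to give up is $\mathit{badge}\to\langle \mathit{call}\rangle\langle \mathit{enter}\rangle\top$. This is not a law, and she does not know which law is to blame. A failed plan of three steps gives a formula of modal depth three, and so on. The instruction to alter each model as little as possible makes sense in all these cases.

Contraction by arbitrary formulas is left as future work in [18, Section 10]. That paper uses models in which distinct worlds have distinct valuations, and remarks that its development carries over to standard Kripke models. Work on circumscription [1, 5] shows that minimizing binary relations can be undecidable. It does not tell us how much room there is beyond laws, which have depth at most one.

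We answer that question exactly. Over standard models, contraction has room for one more level of nesting, and revision has room for none. Up to these depths, the laws that hold after a minimal change can be computed. Just beyond them, deciding whether one fixed action is still always executable is as hard as second-order logic.

Section 2 fixes the background, and Section 3 defines the operators and states the main theorem. Section 4 treats formulas beyond the thresholds and Section 5 those within them. We then discuss earlier work (Section 6), comment on the definitions (Section 7) and conclude. Two longer proofs are in the appendices.

## 2 Logical Preliminaries

### 2.1 Action Theories and Their Models

A *vocabulary* consists of finitely many atoms and actions. Formulas are built from atoms with Boolean connectives and a diamond $\langle a\rangle$ for each action $a$. We read $[a]$ as $\neg\langle a\rangle\neg$. The *depth* of a formula is its maximal nesting of diamonds.

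Each *world* carries a fixed valuation of the atoms. A *model* $M=\langle W,R\rangle$ consists of a nonempty set $W$ of worlds and a set $R$ of *arrows* $(x,a,y)$ with $x,y\in W$. We write $R[x]$ for the set of arrows leaving $x$. Truth at a world is defined as usual, and $M\models\Phi$ means that $\Phi$ is true at every world. Consequence is global. We consider three classes of models:

- *all models*, which gives the standard semantics;
- *finite models*;
- *valuation models*, whose worlds are the valuations themselves, as in [18].

**Definition 2.1 (Laws and theories [18]).** A *law* has the form $\varphi$ (static), $\varphi\to[a]\psi$ (effect) or $\varphi\to\langle a\rangle\top$ (executability), with $\varphi,\psi$ Boolean. An *action theory* is a finite set of laws. It is *modular* if all its Boolean consequences follow from its static laws.

A *witness* for $\langle a\rangle\psi$ at $x$ is an $a$-successor of $x$ at which $\psi$ is true. By *pruning* for a formula $\chi$ we mean deleting arrows so that every world keeps a witness for each diamond subformula of $\chi$ true there. By induction on subformulas, pruning changes the truth of no subformula of $\chi$ at any world.

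### 2.2 Closeness between Models

A set $Z$ is *between* $X$ and $X'$ if $X\cap X'\subseteq Z\subseteq X\cup X'$. Equivalently, the symmetric difference of $X$ and $Z$ is included in that of $X$ and $X'$. The following is the strict part of the lexicographic order of [18, Section 2.4] and [19, Definition 2.11].

**Definition 2.2 (Closeness).** $\langle W'',R''\rangle$ is *closer* to $\langle W,R\rangle$ than $\langle W',R'\rangle$ if

- $W''$ is between $W$ and $W'$, and $W''\neq W'$; or
- $W''=W'$, $R''$ is between $R$ and $R'$, and $R''\ne R'$.

## 3 Semantics of Change by Arbitrary Formulas

We apply the general recipe of [18, Sections 3 and 7] to any formula $\Phi$. The additional conditions imposed there for particular kinds of law are discussed in Section 7.

**Definition 3.1 (Changing one model).** For contraction, a model is *successful* if $\Phi$ is false at some world. For revision, it is *successful* if $\Phi$ is true at every world. The sets $\mathit{contract}(M,\Phi)$ and $\mathit{revise}(M,\Phi)$ consist of the successful models such that no successful model is closer to $M$.

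Say that a set of worlds *suffices* if it is the set of worlds of some successful model. A successful $\langle W',R'\rangle$ is then a minimal change of $\langle W,R\rangle$ exactly when:

- **(W)** no $U\neq W'$ between $W$ and $W'$ suffices;
- **(R)** no model $\langle W',R''\rangle$ with $R''\ne R'$ between $R$ and $R'$ is successful.

These conditions mention only worlds of $W\cup W'$, so they have the same meaning in all three classes.

**Definition 3.2 (Outcomes and survival).** Fix a class, and let $\mathcal M$ be the collection of models of $\mathcal T$ in it.

- The *outcomes* of contracting $\Phi$ are the collections $\mathcal M\cup\{M'\}$ with $M'\in\mathit{contract}(M,\Phi)$ and $M\in\mathcal M$. If there is no such $M'$, the only outcome is $\mathcal M$.
- The *outcome* of revising by $\Phi$ consists of the models of $\mathcal T\cup\{\Phi\}$ if there are any, and is $\bigcup_{M\in\mathcal M}\mathit{revise}(M,\Phi)$ otherwise.

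A formula *survives* if it holds in every model of every outcome.

The *survival problem* takes a vocabulary, an action theory $\mathcal T$, a formula $\Phi$ and a law $\Psi$, and asks whether $\Psi$ survives.

**Theorem 3.1.** *For each of the two operations, the survival problem has the following complexity.*

| Bound on the depth of $\Phi$ | Valuation models | Finite models | All models |
|---|---|---|---|
| 2 for contraction, 1 for revision | coNEXP-complete | coNEXP-complete | coNEXP-complete |
| any larger bound, or none | coNEXP$^{\mathrm{NP}}$-complete | undecidable | many-one equivalent to second-order validity |

*The lower bounds hold for modular $\mathcal T$, with $\mathcal T\models\Phi$ in the case of contraction and $\mathcal T\cup\{\Phi\}$ unsatisfiable in the case of revision.*

The second row is given by Theorems 4.3 and 4.4, and the first by Theorem 5.1.

## 4 Change by Deep Formulas

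### 4.1 Tests

A *test* is a formula $\gamma$ that may contain, besides atoms, propositional *variables*. An *assignment* gives each variable a set of worlds. A world *passes* $\gamma$ if $\gamma$ is true there under every assignment. The test is *passable* in a class if some world of some model of the class passes it.

Let $\gamma$ have depth at most $d$, and let $A$ be its set of actions. We write $\Diamond\psi$ for $\bigvee_{a\in A}\langle a\rangle\psi$, and $\Diamond^{\le d}\psi$ for $\psi\vee\Diamond\psi\vee\dots\vee\Diamond^d\psi$. The duals are $\Box$ and $\Box^{\le d}$. Let $B(x)$ be the set of worlds reachable from $x$ by at most $d$ arrows with labels in $A$. The truth of $\gamma$ at $x$ depends on the assignment only within $B(x)$.

We simulate variables by executability. Given variables $q_1,\dots,q_m$, take fresh actions $c_1,\dots,c_m$. Let $\psi^*$ be $\psi$ with each $q_i$ replaced by $\langle c_i\rangle\top$, and put
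$$\mathit{off}=\bigwedge_i[c_i]\bot .$$

We also use the usual device of abbreviating subformulas. Given $\eta$ and some of its diamond subformulas, introduce a new letter $x_{\langle a\rangle\psi}$ for each chosen one. Let $\psi^\flat$ be $\psi$ with its maximal chosen subformulas replaced by their letters. Let $\mathit{Def}_\eta$ be the conjunction of the formulas $x_{\langle a\rangle\psi}\leftrightarrow\langle a\rangle\psi^\flat$. The new letters can always be interpreted so that $\mathit{Def}_\eta$ holds everywhere. Conversely, if $\mathit{Def}_\eta$ holds throughout a set of worlds closed under the actions of $\eta$, then $\eta$ and $\eta^\flat$ agree on that set.

Both reductions below use the saturation technique of Eiter and Gottlob [7]: a large change is minimal exactly when no smaller change encodes a counterexample.

### 4.2 Contraction

**Theorem 4.1.** *Let $d\in\{1,2\}$. From a test $\gamma$ of depth at most $d$ one can compute in polynomial time a modular theory $\mathcal T$ of executability laws, containing a law $\langle g\rangle\top$, and a formula $\Phi$ of depth at most $d+1$ with $\mathcal T\models\Phi$, such that in each of the three classes $\langle g\rangle\top$ survives contraction by $\Phi$ if and only if $\gamma$ is not passable.*

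**Proof:** Take fresh actions $z,o,g,c_1,\dots,c_m$, and let $\mathcal T$ consist of $\langle a\rangle\top$ for each fresh $a$. Every valuation occurs in a one-world model of $\mathcal T$, so $\mathcal T$ is modular. Let $\Phi=\neg\chi$, where
$$\chi=[z]\bot\ \vee\ \Big([o]\bot\wedge\big(\neg\gamma^*\vee([g]\bot\wedge\Box^{\le d}\mathit{off})\big)\Big).$$
The depth is at most $d+1$, and $\mathcal T\models\Phi$.

Suppose that $r$ passes $\gamma$ in some model. Add a loop for every fresh action at every world, obtaining $M\models\mathcal T$. Form $M'$ by deleting the $o$-loop and the $g$-loop at $r$, and all $c_i$-loops in $B(r)$. Then $\chi$ is true at $r$ in $M'$.

A closer model is obtained by putting back at least one of these loops. In such a model, $\chi$ can hold only at $r$, and only if the $o$-loop is still missing. Moreover $\gamma^*$ is true at $r$, because $r$ passes $\gamma$. So $\chi$ also requires $[g]\bot\wedge\Box^{\le d}\mathit{off}$ at $r$, and then nothing was put back. Hence $M'$ is minimal, and it falsifies $\langle g\rangle\top$.

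Conversely, let $M\models\mathcal T$, and let $M'\in\mathit{contract}(M,\Phi)$ falsify $\langle g\rangle\top$. Deleting the $z$-arrows of $M$ gives a successful model, so by (W) the models $M$ and $M'$ have the same worlds. Let $\chi$ be true at $r$ in $M'$. Putting back all deleted $g$-arrows gives a closer model, in which $\chi$ must be false at $r$. Since $g$ occurs only in the last disjunct, $[o]\bot\wedge\Box^{\le d}\mathit{off}$ is true at $r$ in $M'$.

Suppose that an assignment $Q_1,\dots,Q_m$ falsifies $\gamma$ at $r$ in $M'$. Put back the $g$-arrows. For each $i$ and each $x\in Q_i\cap B(r)$, also put back the $c_i$-arrows leaving $x$ in $M$. There is at least one, since $M\models\mathcal T$. Within $B(r)$, the formula $\langle c_i\rangle\top$ now defines $Q_i$. So $[o]\bot\wedge\neg\gamma^*$ is true at $r$ in a closer model, a contradiction. Hence $r$ passes $\gamma$. ∎

### 4.3 Revision

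Revision saves one level of depth, since its formula holds everywhere and can carry abbreviations. It also raises a difficulty. A closer model must satisfy the formula at all worlds at once, but assignments that falsify a test at different worlds may conflict. The next lemma removes the conflicts.

Let $d=2$. Take a fresh action $b$ and fresh variables $k_1,k_2$, and put
$$\eta=\neg\gamma\ \vee\bigvee_{j=1,2}\Big((k_j\wedge\Diamond^{\le2}\langle b\rangle\neg k_j)\vee(\neg k_j\wedge\Diamond^{\le2}\langle b\rangle k_j)\Big).$$

**Lemma 4.1.** *Consider a model in which every world has a $b$-successor.*

1. *If $r$ passes $\gamma$ and all $b$-arrows end in $r$, then $\eta$ is false at $r$ under every assignment.*
2. *If no world passes $\gamma$, then some assignment makes $\eta$ true everywhere.*

**Proof:** In (1), $\Diamond^{\le2}\langle b\rangle\psi$ and $\psi$ agree at $r$ for every $\psi$, so all disjuncts of $\eta$ are false there.

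For (2), call $y$ a *centre* if every $b$-arrow leaving a world of $B(y)$ ends in $y$. Every world has a $b$-successor, so distinct centres have disjoint sets $B(y)$. We can therefore assign the variables of $\gamma$ so that $\gamma$ is false at all centres simultaneously.

For every other world $y$, choose a $b$-successor $f(y)\ne y$ of some world of $B(y)$. Consider the graph with edges $\{y,f(y)\}$. Each nonempty finite subgraph has at most as many edges as vertices, and so has a vertex of degree at most two. By induction, all finite subgraphs are 3-colourable. By propositional compactness, so is the whole graph. Encode the colours with $k_1,k_2$. Then each non-centre $y$ differs from $f(y)$ on some $k_j$, which makes $\eta$ true at $y$. ∎

**Theorem 4.2.** *From a test $\gamma$ of depth at most two one can compute in polynomial time a modular theory $\mathcal T$ of executability laws, containing a law $\langle g\rangle\top$, and a formula $\Phi$ of depth at most two with $\mathcal T\cup\{\Phi\}$ unsatisfiable, such that in each of the three classes $\langle g\rangle\top$ survives revision by $\Phi$ if and only if $\gamma$ is not passable.*

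**Proof:** Abbreviate by new variables those diamond subformulas of $\eta$ that contain a variable, and let $\zeta=\mathit{Def}_\eta\wedge\eta^\flat$. Then $\zeta$ has depth at most two, and its variables $q_1,\dots,q_m$ occur under at most one diamond. So $\zeta^*$ has depth at most two.

Let $\mathcal T$ consist of $\langle a\rangle\top$ for $a\in\{b,z,g,c_1,\dots,c_m\}$, with $z,g$ fresh. It is modular as before. Write $\boxplus\psi$ for $\Box\psi\wedge[b]\psi$, and put
$$\Phi=[z]\bot\wedge\langle b\rangle\top\wedge\big(\langle g\rangle\top\to(\zeta^*\wedge\boxplus\langle g\rangle\top)\big)\wedge\big([g]\bot\to(\mathit{off}\wedge\boxplus[g]\bot)\big).$$
The first conjunct contradicts $\mathcal T$.

Suppose that $r$ passes $\gamma$ in some model. Add a $b$-arrow from every world to $r$, and loops for $z$, $g$ and all $c_i$ at every world. This gives $M\models\mathcal T$. Deleting all these $z$-, $g$- and $c_i$-loops gives $M'\models\Phi$.

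A closer model of $\Phi$ puts some loops back. It cannot restore a $z$-loop, and it can restore a $c_i$-loop only together with a $g$-loop. So its set $G$ of worlds with a $g$-loop is nonempty. By $\Phi$, the set $G$ is closed under $A\cup\{b\}$, and in particular contains $r$. Also $\zeta^*$ holds throughout $G$. Hence $\eta$ is true at $r$ under some assignment, contradicting Lemma 4.1(1). So $M'$ is minimal, and it falsifies $\langle g\rangle\top$.

Conversely, suppose that $\gamma$ is not passable. Let $M\models\mathcal T$ and $M'\in\mathit{revise}(M,\Phi)$. Deleting the $z$-, $g$- and $c_i$-arrows of $M$ gives a model of $\Phi$, so $M$ and $M'$ have the same worlds. Suppose that the set $S$ of worlds without a $g$-successor in $M'$ is nonempty. By $\Phi$, both $S$ and its complement are closed under $A\cup\{b\}$, and $\mathit{off}$ holds on $S$.

Apply Lemma 4.1(2) to the submodel on $S$. This gives $Q_1,\dots,Q_m\subseteq S$ making $\zeta$ true throughout $S$. Put back the $g$-arrows of $M$ that leave worlds of $S$, and the $c_i$-arrows that leave worlds of $Q_i$. Now $\Phi$ holds on $S$. It still holds outside $S$, because the complement is closed under $A\cup\{b\}$ and the arrows leaving its worlds are unchanged. This contradicts (R). So $S$ is empty. ∎

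### 4.4 The Resulting Complexity

A *frame* is a model without its valuations. It *validates* a formula if the formula is true everywhere under every interpretation of its letters.

**Lemma 4.2.** *From formulas $\delta,\beta$ one can compute a test of depth at most two that is passable in all models (respectively, finite models) if and only if some frame (respectively, finite frame) validates $\delta$ but not $\beta$. For a fixed set of actions, the conjuncts of the test that contain variables depend only on $\delta$.*

**Proof:** Rename letters so that $\delta$ and $\beta$ share none, and abbreviate all their diamond subformulas. Treat the letters of $\delta$ and its abbreviations as variables, and those of $\beta$ as atoms. Let $e$ range over the actions of $\delta$ and $\beta$. With a fresh action $s$ and a fresh variable $q$, take
$$\bigwedge_e([s]q\to[s][e]q)\ \wedge\ ([s]\mathit{Def}_\delta\to[s]\delta^\flat)\ \wedge\ [s]\mathit{Def}_\beta\ \wedge\ \langle s\rangle\neg\beta^\flat .$$
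Suppose that $r$ passes, and let $U$ be its set of $s$-successors. Assigning $U$ to $q$ shows that $U$ is closed under every $e$. The second conjunct shows that the frame on $U$ validates $\delta$. The last two show that it is nonempty and refutes $\beta$.

Conversely, given such a frame, interpret the atoms so that $\mathit{Def}_\beta$ holds everywhere and $\beta$ fails somewhere. Let $s$ be the universal relation. Then every world passes. ∎

We use two published results.

- Thomason [17] (see also [2, Chapter 3]) gives a formula $\delta$ with one modality and a computable translation $t$ such that a monadic second-order sentence $\sigma$ about one binary relation is valid if and only if every frame validating $\delta$ validates $t(\sigma)$. Validity of such sentences is well known to be many-one equivalent to full second-order validity.
- Gurevich [11] shows that it is undecidable whether a given implication $\bigwedge_i u_i=v_i\to u=v$ between words holds in all finite semigroups.

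**Theorem 4.3.** *Consider contraction at depth three and revision at depth two, or either operation with a larger bound or none. Over all models, survival is many-one equivalent to second-order validity. Hardness holds for a fixed modular theory of executability laws and the fixed law $\langle g\rangle\top$. Over finite models, survival is undecidable.*

**Proof:** Apply Lemma 4.2 to $\delta$ and $t(\sigma)$, and then Theorem 4.1 or 4.2. The law $\langle g\rangle\top$ survives exactly when $\sigma$ is valid. The theory depends only on the conjuncts of the test that contain variables, so it does not depend on $\sigma$.

For the converse reduction, view a pair of models as one structure on $W\cup W'$. Conditions (W) and (R) are second-order statements about it. The case distinction for revision is decidable, since global consequence in multimodal $\mathsf K$ is. So failure to survive reduces to second-order satisfiability.

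For finite models, read generators as actions and $\langle u\rangle$ as a string of diamonds. Let $\delta=\bigwedge_i(\langle u_i\rangle p\leftrightarrow\langle v_i\rangle p)$ and $\beta=\langle u\rangle p\leftrightarrow\langle v\rangle p$. A frame validates such an equivalence exactly when the two composed relations are equal. The relations on a finite set form a finite semigroup, and by Cayley's theorem every finite semigroup embeds in one of these. Gurevich's problem therefore reduces to survival, again by Lemma 4.2 and Theorems 4.1 and 4.2. ∎

In particular, over all models or finite models, no algorithm at these depths returns finitely many action theories whose common consequences among laws are the surviving laws. Since some second-order sentence is valid exactly when the continuum hypothesis holds, over all models there is even a contraction of depth three that preserves $\langle g\rangle\top$ exactly when that hypothesis holds.

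**Theorem 4.4.** *Over valuation models, the problems of Theorem 4.3 are coNEXP$^{\mathrm{NP}}$-complete.*

**Proof:** Valuation models have exponential size. To refute survival, guess the model falsifying $\Psi$ and, if it arises by minimal change, the model it comes from. An NP oracle, on queries of exponential length, decides whether a closer successful model exists and whether $\mathcal T\cup\{\Phi\}$ has a model. For hardness see Appendix B. ∎

## 5 Change by Shallow Formulas

Call $\Phi$ *shallow* if it has depth at most two in the case of contraction, and at most one in the case of revision. In this section $\Phi$ is shallow and $n$ is the size of the input. Modularity is not assumed.

The basic observation is that a formula of depth one sees only the valuation of a world, the labels of the arrows leaving it, and the valuations of their targets.

### 5.1 Small Changes of Small Models

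**Lemma 5.1.**

1. *For contraction, supersets of sufficient sets suffice. If $\langle W',R'\rangle$ is a minimal change of $\langle W,R\rangle$, then $W\subseteq W'$ and $|W'\setminus W|\le1+n+n^2$.*
2. *For revision, whether a set suffices depends only on which valuations occur in it. Unions of sufficient sets suffice.*

**Proof:** (1) Adding isolated worlds preserves success. Prune $\langle W',R'\rangle$ until at most $n$ arrows leave each world. The set $U$ of worlds within two steps of a world falsifying $\Phi$ suffices, and has at most $1+n+n^2$ elements. So $W\cup U$ suffices. It is between $W$ and $W'$, and hence equals $W'$ by (W).

(2) A nonempty $U$ suffices exactly when each $x\in U$ can be given arrows into $U$ that make $\Phi$ true at $x$. This condition on $x$ is monotone in $U$ and depends only on valuations. ∎

**Lemma 5.2.** *Let $\mathcal T$ be an action theory and $\Psi$ a law. Suppose that $M\models\mathcal T$ and that a minimal change $M'$ of $M$ falsifies $\Psi$. Then there is such a pair with $2^{O(n)}$ worlds, all taken from $M$ and $M'$.*

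**Proof:** See Appendix A. ∎

### 5.2 Checking Minimality

**Lemma 5.3.** *For a successful $M'$ and a model $M$ with $2^{O(n)}$ worlds each, conditions (W) and (R) can be checked in deterministic time $2^{n^{O(1)}}$.*

**Proof:** We first solve the following problem. Given a set $U$ of $2^{O(n)}$ worlds, sets of arrows $L\subseteq H$ over $U$, a world $x$ and a formula $\chi$ of depth at most two and size $O(n)$, is $\chi$ true at $x$ for some set of arrows that includes $L$ and is included in $H$?

By pruning, we may assume that at most $O(n)$ arrows outside $L$ leave each world. So each world has $2^{O(n^2)}$ *choices* of outgoing arrows, and we can list them. Now enumerate:

- a choice at $x$;
- truth values for the maximal diamond subformulas of $\chi$ that make $\chi$ true at $x$;
- a set $Y$ of $O(n)$ further worlds, with a choice for each.

Accept if the diamonds declared true have witnesses in $Y\cup\{x\}$, those declared false have none there, and every remaining world has a choice under which it witnesses no diamond declared false. The formulas under these diamonds have depth at most one, so the remaining worlds can be checked independently of one another. The procedure is therefore correct, and it takes exponential time.

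For (R), go through the arrows $e$ over $W'$ on which $R$ and $R'$ differ. The sets of arrows over $W'$ that are between $R$ and $R'$ and agree with $R$ on $e$ form an interval $[L,H]$. For contraction, run the procedure with $\chi=\neg\Phi$ and every $x$. For revision, run it with $\chi=\Phi$ and $x$ the source of $e$, since all other worlds can keep their arrows from $R'$.

For (W), go through the worlds $w$ on which $W$ and $W'$ differ. The sets between $W$ and $W'$ that agree with $W$ on $w$ form an interval $[U_0,U_1]$. For contraction, Lemma 5.1(1) shows that it is enough to test whether $U_1$ suffices, which the procedure does. For revision, repeatedly discard from $U_1$ any world at which $\Phi$ cannot be made true by arrows into the remaining set. Every sufficient subset of $U_1$ is included in what remains. So the interval contains a sufficient set exactly when the remainder is nonempty and includes $U_0$. ∎

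**Theorem 5.1.** *For shallow formulas, survival is coNEXP-complete for each operation in each of the three classes.*

**Proof:** A model of formulas of depth at most one can be turned into a valuation model by keeping one world of each valuation and redirecting arrows. A world falsifying $\Psi$ can be among those kept. So a model of $\mathcal T$ (for revision, of $\mathcal T\cup\{\Phi\}$) that falsifies $\Psi$ can be guessed in exponential time.

For revision, satisfiability of $\mathcal T\cup\{\Phi\}$ is decided in exponential time by applying the discarding procedure above to $\bigwedge\mathcal T\wedge\Phi$ and the set of all valuations.

In the remaining case, $\Psi$ fails in a minimal change. Guess a pair as in Lemma 5.2 and verify it by Lemma 5.3. For hardness see Appendix B. ∎

### 5.3 Computing the Resulting Theories

Decidability depends only on the depth of $\Phi$, and we can compute the laws of each outcome separately.

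**Theorem 5.2.** *For shallow $\Phi$, in each of the three classes, survival is decidable even when $\mathcal T$ is any finite set of formulas and $\Psi$ is any formula. One can also compute the finitely many sets of laws, up to equivalence, that arise as the set of laws true in an outcome.*

**Proof:** For valuation models, search exhaustively. For the other classes we use $\mathrm C^2$, two-variable logic with counting, whose satisfiability and finite satisfiability problems are decidable [10, 16]. View a pair $M,M'$ as a structure with unary predicates for $W$, $W'$ and the atoms, and two binary predicates per action. Truth of modal formulas is expressible in $\mathrm C^2$. We show that minimality is too.

By Behmann's theorem [3], a monadic second-order sentence with only unary predicates and equality is effectively equivalent to a Boolean combination of sentences $\exists^{\ge j}y\,\alpha(y)$, with $\alpha$ quantifier-free. Call a property of $x$ *monadic* if it is expressed by such a sentence about sets of the form $\{y:\beta(x,y)\}$, with $\beta$ in $\mathrm C^2$. Substituting the formulas $\beta$ into the normal form shows that monadic properties are definable in $\mathrm C^2$.

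Sufficiency is effectively first-order in the atoms. For revision this follows from Lemma 5.1(2). For contraction, the proof of Lemma 5.1(1) shows that a set suffices exactly when some subset of size at most $1+n+n^2$ does. Hence Behmann's theorem applies to (W).

For (R), a *choice* at $y\in W'$ is now any set of arrows into $W'$ between $R[y]$ and $R'[y]$. Its *profile* records which subformulas of $\Phi$ of depth at most one it makes true at $y$, and whether it differs from $R'[y]$. The property $\mathit{Can}_\rho(y)$, that some choice at $y$ has profile $\rho$, is monadic.

For revision, (R) fails exactly when some $\mathit{Can}_\rho(y)$ holds with $\rho$ containing $\Phi$ and recording a difference. For contraction, it fails exactly when, for some $x\in W'$, there are a choice at $x$ and a labelling of $W'$ by profiles such that:

- $x$ is labelled by the profile of its choice;
- every other $y$ is labelled by some $\rho$ with $\mathit{Can}_\rho(y)$;
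- some label records a difference;
- $\Phi$ is false at $x$, as computed from the choice at $x$ and the labels.

This is a monadic property of $x$. So minimality is definable in $\mathrm C^2$, and survival is decidable.

Finally, there are finitely many laws up to equivalence. For each set of them, we can decide whether it is exactly the set true in some minimal change of a model of $\mathcal T$. Intersecting these sets with the laws entailed by $\mathcal T$ gives the outcomes of contraction, whenever a minimal change exists. In all other cases there is one outcome, whose laws are the surviving ones. ∎

## 6 Related Work

Herzig, Perrussel and Varzinczak [12] and Varzinczak [18, 19] change action theories by single laws. The complexity discussion in [19, Section 5.4] concerns the algorithms for that case. Eiter et al. [8] update action descriptions by minimizing over sets of statements, whereas we compare models. In propositional logic, inference after Winslett's model-by-model update is $\Pi_2^p$-complete [6].

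The closest work is that of Bonatti, Lutz and Wolter [1] on circumscription in description logics. For $\mathcal{ALC}$ they prove NEXP$^{\mathrm{NP}}$-completeness when only concept names are minimized or fixed, and undecidability when roles are minimized in the presence of a TBox. With a fixed role they obtain a reduction from monadic second-order logic. The idea of reaching second-order logic through a minimality check is theirs. A circumscription pattern lets a reduction declare which predicates are fixed and which vary freely. Our operators offer no such choice, since any arrow may change and every change counts. Theorems 4.1 and 4.2 work under this constraint, at depths that Section 5 shows to be the least possible.

Di Stefano, Ortiz and Šimkus [4] regain decidability with minimized roles through pointwise circumscription, which tests minimality one element at a time, for TBoxes of depth one. Our check of (R) for revision uses the same locality. Contraction at depth two is different, because a closer model may have to alter unboundedly many worlds together. Di Stefano, Manière, Ortiz and Šimkus [5] use saturation to prove undecidability for $\mathcal{EL}$ when all predicates are minimized. Ozaki and Ribeiro [14] study change of description logic concepts where the input consists of models.

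## 7 Comments

### 7.1 Restricting the Candidate Models

For particular kinds of law, [18] restricts the candidates before minimizing. Most notably, new arrows must point to *relevant target worlds*. That notion is defined only for laws, so Definition 3.1 omits it. Our upper bounds concern the operators of Definition 3.1.

The lower bounds beyond the thresholds do not depend on this decision. Suppose the candidates for changing $M$ are restricted to a family with two properties:

- it contains every model obtained from $M$ by deleting arrows;
- its members with the same worlds as $M$ are closed under putting deleted arrows back.

The proofs of Theorems 4.1 and 4.2 use no other candidates, so they apply unchanged. Hence no condition on which individual arrows or worlds may be added removes the hardness.

### 7.2 Other Distance Notions

Our proofs use inclusion between symmetric differences. They do not settle the cardinality-based distance considered in [18, Section 9.1].

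## 8 Concluding Remarks

Over standard models, change under Varzinczak's distance is computable up to depth two for contraction and depth one for revision, and no further. The positive side covers Boolean combinations of laws, including the conjunctions that motivate the question in [18]. For contraction it also covers statements about plans of two steps.

Modularity does not help beyond these depths. Forbidding repeated valuations does help: it has no effect on the complexity of survival for shallow formulas, but one level deeper it makes the difference between coNEXP$^{\mathrm{NP}}$ and second-order logic.

## A Proof of Lemma 5.2

*Let $\Phi$ be shallow. If $M\models\mathcal T$ and a minimal change $M'$ of $M$ falsifies the law $\Psi$, then there is such a pair with $2^{O(n)}$ worlds, all taken from $M$ and $M'$.*

Write $M=\langle W,R\rangle$ and $M'=\langle W',R'\rangle$. For a map $\pi$ on worlds and a set $X$ of arrows, let $\pi X=\{(x,a,\pi(y)):(x,a,y)\in X\}$.

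**Lemma A.1 (Lifting).** *If $Y$ is between $\pi X$ and $\pi X'$, then $Y=\pi X''$ for some $X''$ between $X$ and $X'$.*

**Proof:** Treat each arrow $e$ separately. If $Y$ agrees with $\pi X'$ on $e$, take the arrows of $X'$ that map to $e$. Otherwise $Y$ agrees with $\pi X$ on $e$, and we take the arrows of $X$ that map to $e$. ∎

### Revision

Classify the worlds of $W\cup W'$ by their valuation and their membership in $W$ and in $W'$. Let $V$ contain one representative of each class, among them a world falsifying $\Psi$ in $M'$. Let $\pi$ send each world to its representative.

Let $N$ have worlds $V\cap W$, with arrows $\pi R[x]$ leaving $x$. Let $N'$ have worlds $V\cap W'$, with arrows $\pi R'[x]$. Formulas of depth at most one keep their values. So $N\models\mathcal T$, $N'\models\Phi$ and $N'\not\models\Psi$.

If $U$ violated (W) for the new pair, then $\pi^{-1}(U)$ would violate it for the old one, by Lemma 5.1(2). If a set $P''$ of arrows violated (R), take $x$ with $P''[x]\neq\pi R'[x]$. Replacing $R'[x]$ by a lifting of $P''[x]$ would give a model of $\Phi$ closer to $M$ than $M'$.

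### Contraction

By Lemma 5.1(1), $W\subseteq W'$. Let $\Phi$ be false at $r$ in $M'$, and let $\Sigma$ be the set of subformulas of $\mathcal T$, $\Phi$ and $\Psi$. The *kind* of a world in a model consists of its valuation and the members of $\Sigma$ of depth at most one that are true there. The kind of a world is determined by the arrows leaving it.

Let $F$ be a set of diamond formulas in $\Sigma$. Call a world $y\in W'\setminus\{r\}$ *$F$-harmless* if we can choose the arrows from $r$ to $y$ and the arrows leaving $y$, in both cases between those of $R$ and those of $R'$, so that $y$ witnesses no member of $F$ at $r$.

**The small pair.** Let $K$ consist of:

- $r$, a world falsifying $\Psi$ in $M'$, and all of $W'\setminus W$;
- a witness for each diamond formula of $\Sigma$ true at $r$ in $M'$, and likewise in $M$ if $r\in W$;
- for each $F$, one world other than $r$ that is not $F$-harmless, if there is one.

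Let $C\subseteq W\setminus K$ contain one representative of each kind that worlds of $W\setminus K$ have in $M$. Put $V=K\cup C$, so that $|V|=2^{O(n)}$. Let $\pi:W'\to V$ fix $K$ and send every other world to its representative. Define $N=\langle V\cap W,P\rangle$ and $N'=\langle V,P'\rangle$ as follows.

| World $x$ | $P[x]$ | $P'[x]$ |
|---|---|---|
| $x=r$ | arrows of $R[r]$ ending in $K$ | arrows of $R'[r]$ ending in $K$ |
| $x\in K\setminus\{r\}$ | $\pi R[x]$ | $\pi R'[x]$ |
| $x\in C$ | $\pi R[x]$ | $\pi R[x]$ |

Each world of $N$ has the same kind as in $M$, and each world of $K$ has the same kind in $N'$ as in $M'$. At $r$ this holds because witnesses were kept. Hence $N\models\mathcal T$ and $N'\not\models\Psi$. The successors that $r$ retains in $N'$ keep their kinds and include the chosen witnesses. So $\Phi$ is false at $r$ in $N'$.

**Condition (W).** A set $U\ne V$ between $V\cap W$ and $V$ omits a world of $W'\setminus W$. By minimality of $M'$, the set $W\cup U$ does not suffice. Hence neither does $U$.

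**Condition (R).** Suppose that $P''\ne P'$ is between $P$ and $P'$, and that $\Phi$ is false at $x$ in $N''=\langle V,P''\rangle$. We build a successful $M''=\langle W',R''\rangle$ with $R''\neq R'$ between $R$ and $R'$.

For $y\in K\setminus\{r\}$, let $R''[y]$ be a lifting of $P''[y]$. Then $y$ has the same kind in $M''$ as in $N''$.

Let $F$ be the set of diamond formulas of $\Sigma$ that are false at $r$ in $N''$. The arrows $P''[r]$ and the liftings just chosen show that every world of $K\setminus\{r\}$ is $F$-harmless. By the construction of $K$, every world other than $r$ is therefore $F$-harmless. Fix a choice showing this for each $y\notin K$.

Let $R''[r]$ consist of $P''[r]$ and the chosen arrows from $r$ to the worlds outside $K$. Then $r$ also has the same kind as in $N''$: true diamonds of depth one keep their witnesses, and false ones gain none. It remains to define $R''[y]$ for $y\notin K$.

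- If $x=r$, use the fixed harmless choices. The worlds of $K$ have the same kinds as in $N''$, and no other world witnesses a member of $F$. So every diamond formula of $\Sigma$ has the same value at $r$ in $M''$ as in $N''$.
- If $x\ne r$, put $R''[y]=R[y]$. Then every $y\in W'$ has in $M''$ the kind that $\pi(y)$ has in $N''$. Moreover $\pi R''[x]=P''[x]$. So every diamond formula of $\Sigma$ has the same value at $x$ in both models.

In either case, $\Phi$ is false at $x$ in $M''$, and $R''$ is between $R$ and $R'$. Since $P$ and $P'$ agree on $C$, we have $P''[y]\ne P'[y]$ for some $y\in K$. Then $R''[y]\ne R'[y]$. This contradicts the minimality of $M'$. ∎

## B Proof of Hardness in Theorems 4.4 and 5.1

A Boolean circuit $C$ with $3(\ell+1)$ inputs describes a formula $D_C$ in disjunctive normal form over unknowns $X_u$, $u\in\{0,1\}^\ell$. Its terms are the conjunctions $\bigwedge_{j=1}^3(X_{u_j}=\varepsilon_j)$ such that $C$ accepts $(u_1,\varepsilon_1,u_2,\varepsilon_2,u_3,\varepsilon_3)$. We use two succinct forms of the Cook–Levin theorem [9, 13, 15].

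1. Deciding whether $D_C$ can be falsified is NEXP-complete.
2. Deciding whether the $X_u$ with $u$ starting with 0 can be set so that $D_C$ is true for all values of the other unknowns is NEXP$^{\mathrm{NP}}$-complete.

Let $\bar v$ list letters for the inputs $\bar u_j,\varepsilon_j$ and for the gates of $C$. Let $\theta(\bar v)$ say that the gate values are correct and that $C$ accepts. Atoms $\bar p=p_1,\dots,p_\ell$ give each world an *address*. Together with an atom $h$, a world of address $u$ *represents* the literal $X_u=h$. Put
$$\mathit{copy}_a(\bar\alpha;\bar\beta)=\langle a\rangle\top\wedge\bigwedge_i\big((\alpha_i\to[a]\beta_i)\wedge(\neg\alpha_i\to[a]\neg\beta_i)\big).$$
This says that there is an $a$-successor, and that at each one $\bar\beta$ has the values that $\bar\alpha$ has here. Below, $j$ ranges over $1,2,3$.

### Contraction at depth three and revision at depth two

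Treat $\bar v$ as atoms and use one variable $q$. Write $\mathsf L\psi$ for $[s]\bigwedge_j[e_j]\psi$, and call the worlds over which $\mathsf L$ ranges *leaves*. Put $\mathit{same}(p)=\mathsf L(q\to p)\vee\mathsf L(q\to\neg p)$. Let $\gamma$ be the conjunction of
$$[s]\Big(\theta\wedge\bigwedge_j\mathit{copy}_{e_j}(\bar u_j;\bar p)\Big),\qquad \Big(\bigwedge_i\mathit{same}(p_i)\Big)\to\mathit{same}(h),$$
$$\langle s\rangle\bigwedge_j\Big(\varepsilon_j\leftrightarrow\langle e_j\rangle\big((\neg p_1\wedge h)\vee(p_1\wedge q)\big)\Big).$$
This test has depth two.

Suppose that a world passes it. Assigning to $q$ two leaves with the same address shows that they agree on $h$. So $h$ sets the unknowns whose addresses start with 0. Set those without a leaf arbitrarily. Given values for the other unknowns, assign to $q$ the worlds whose address belongs to a true unknown. The first and third conjuncts then give a true term of $D_C$.

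Conversely, take a setting as in (2). Use one world for each address, with $h$ recording the setting where it is defined. Use one world for each solution of $\theta$, with an $e_j$-arrow to the world for address $u_j$. Add a root with $s$-arrows to all solution worlds. Two further atoms separate these three groups, so that we have a valuation model. The first two conjuncts hold at the root under every assignment. An assignment to $q$ gives values to the remaining unknowns, and a true term then witnesses the third conjunct. So the root passes.

Theorems 4.1 and 4.2 now give the hardness in Theorem 4.4.

### Contraction at depth two

Treat $\bar v$ as variables. Consider the test of depth one
$$\langle s\rangle\top\wedge\Big(\mathit{copy}_s(\bar v;\bar v)\to\Big(\langle s\rangle(\bar p=\bar u_1)\wedge\neg\big(\theta\wedge\bigwedge_j\langle s\rangle(\bar p=\bar u_j\wedge(h\leftrightarrow\varepsilon_j))\big)\Big)\Big),$$
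where $=$ is bitwise equivalence. A world passes exactly when its $s$-successors include every address and do not represent all three literals of any term.

If a world passes, choosing one successor per address falsifies $D_C$. Conversely, a falsifying setting gives a valuation model with one successor per address and a root, marked by a further atom, that passes. Theorem 4.1 with $d=1$ gives coNEXP-hardness in all three classes.

### Revision at depth one

Take further atoms $\mathit{old}$ and $\mathit{goal}$, and put $\mathit{lit}=\neg\mathit{old}\wedge\neg\mathit{goal}$. Read each letter $v$ of $\bar v$ as $\langle a_v\rangle\top$, for a fresh action $a_v$. Let $\mathcal T=\{\mathit{old}\wedge\neg\mathit{goal}\}$ and $\Psi=\neg\mathit{goal}$. Let $\Phi$ be the conjunction of
$$\langle s\rangle(\mathit{lit}\wedge\bar p=\bar 0),\qquad \mathit{lit}\to\big([e_0]\mathit{lit}\wedge\mathit{copy}_{e_0}(\bar p+1;\bar p)\big),$$
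$$\langle s\rangle\mathit{goal}\ \vee\ \Big(\theta\wedge\bigwedge_j\big([e_j]\mathit{lit}\wedge\mathit{copy}_{e_j}(\bar u_j,\varepsilon_j;\bar p,h)\big)\Big).$$
Here $\bar p+1$ lists Boolean formulas for the bits of the next address modulo $2^\ell$. The formula $\Phi$ has depth one, $\mathcal T$ is modular, and $\mathcal T\cup\{\Phi\}$ is unsatisfiable.

A set of worlds suffices exactly when it contains a $\mathit{lit}$-world of every address, and also contains either a $\mathit{goal}$-world or $\mathit{lit}$-worlds representing all three literals of a term.

Suppose that a minimal change of a model of $\mathcal T$ contains a $\mathit{goal}$-world. All such worlds are new, so by (W) the set left after removing them does not suffice. Its $\mathit{lit}$-worlds therefore cover all addresses and no term. Hence $D_C$ can be falsified.

Conversely, take a falsifying setting and a one-world model $\langle W,R\rangle$ of $\mathcal T$. Form $W'$ by adding one $\mathit{goal}$-world and, for each address, one $\mathit{lit}$-world representing its value. Then $W'$ suffices, and no other set between $W$ and $W'$ does. There are finitely many successful models on $W'$, so one of them satisfies (R). It falsifies $\Psi$.

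Thus $\Psi$ survives exactly when $D_C$ cannot be falsified, in each of the three classes. ∎
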